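# Safe Edge Augmentation and Degree Bias in Graph Neural Networks: A Löwner Theorem for Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for degree bias in graph neural networks (GNNs) is to give low-degree nodes more neighbors from their own class. We ask which graph filters are *safe* for this remedy: on a perfectly homophilic graph, no added edge should raise the error of any node. We answer this for linearized GNNs built on three graph operators. A random walk filter is safe exactly when it uses at most one hop. A symmetric-normalized filter is safe exactly when it ignores the graph. A Laplacian filter is safe exactly when its squared response is a mixture of resolvents. The last result is a converse to Rayleigh monotonicity. If a continuous nonnegative function of the Laplacian has diagonal entries that never increase when an edge is added to an unweighted graph, then that function is operator monotone decreasing. Safety has a price, since the collision probability of every safe filter is determined by node degree up to a constant factor. Finally, when cross-class edges are present, one-hop mean aggregation with a residual connection is the only safe scalar filter in the three families.

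## 1 Introduction

GNNs tend to classify high-degree nodes more accurately than low-degree nodes. Subramonian, Kang and Sun [1] trace this bias in part to a node's *collision probability*, the chance that two random walks from the node end at the same place. They bound the test error in terms of this quantity and observe that it tends to fall with degree. They suggest lowering it by adding edges at low-degree nodes.

This suggestion turns an association across nodes into a claim about an intervention. We examine that claim in the most favorable setting, where every edge, old or new, joins two nodes of the same class. A new edge then only gives better access to samples from the correct distribution. We ask:

> For which graph filters is such an edge guaranteed to do no harm?

The guarantee can fail badly. Apply the symmetric-normalized filter once, at a node with $d$ neighbors that all have degree $n$. The node effectively averages $d$ samples. Now join it to a node that was a leaf. Its effective sample size becomes
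$$\frac{(d/\sqrt n+1/\sqrt2)^2}{d/n+1/2},$$
which tends to $1$ as $n\to\infty$. One correct edge has erased the whole benefit of aggregation.

We classify the safe filters for the random walk operator (**RW**) and the symmetric-normalized operator (**SYM**) of [1], and for the combinatorial Laplacian $\Delta$ (**LAP**). Table 1 gives the outcome. We then show that the error of a safe filter is governed by degree, and we determine what survives under heterophily (§5).

**Table 1.** Filters for which a homophilic edge never hurts.

| Operator | Safe filters | Examples that are not safe |
|---|---|---|
| RW | Affine responses (Theorem 1) | Every model with a term of order two or more; personalized PageRank |
| SYM | Constant responses (Theorem 2) | Every nonconstant polynomial |
| LAP | Squared response is a mixture of resolvents (Theorem 3), e.g., $(I+t\Delta)^{-s}$ for $0\le s\le\frac12$ | Heat kernel; $(I+t\Delta)^{-s}$ for $s>\frac12$; every nonconstant polynomial |

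## 2 Background and Related Work

Several methods for degree bias add edges that are predicted to be homophilic [2, 3]. For one-hop mean aggregation, the benefit of degree is well understood [1, 4]. For deeper models, [1] gives empirical evidence and leaves open a rigorous link between degree and collision probability.

Monotonicity under edge addition has mostly been studied one quantity at a time. Boldi et al. [7, 8] test individual centrality measures. Eldan, Rácz and Schramm [9] establish a Braess paradox for the normalized spectral gap. Benjamini and Schramm showed that the *trace* of the heat kernel is monotone (see [6, §4]), but an average cannot detect harm to an individual node.

The closest results give the easy direction of our Theorem 3. The edge-update formula of Chebotarev and Shamis [5, Proposition 7] shows that the diagonal of $(I+t\Delta)^{-1}$ never increases. Lyons [6, Proposition 4.4] uses the same comparison of diagonal entries for general operator monotone functions. The bounds $\frac1{1+d_i}\le[(I+\Delta)^{-1}]_{ii}\le\frac2{2+d_i}$ are also known (see [10, §3.2]), and Theorem 4 is their extension to mixtures.

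Our contribution is necessity. To our knowledge, it has not been shown that these functions are the only monotone ones, even for weighted graphs. We also know of no earlier classification for RW or SYM. The proof of Theorem 3 ends with Löwner's theorem [11], and one step is in the spirit of Shearer's greedy construction of trees with a prescribed limiting eigenvalue [15].

## 3 Preliminaries

Unless stated otherwise, graphs are finite, simple and connected, with at least two nodes. We write $A$ for the adjacency matrix, $d_i$ for the degrees and $D$ for the degree matrix. The three operators are
$$P_{\rm rw}=D^{-1}A,\qquad P_{\rm sym}=D^{-1/2}AD^{-1/2},\qquad \Delta=D-A .$$

Nodes have labels $y_j\in\{\pm1\}$ and independent features $X_j\sim\mathcal N(\gamma y_je_1,I_p)$, where $\gamma>0$. Two Gaussian classes with opposite means and a common nonsingular covariance take this form after a linear change of coordinates.

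A *filter* consists of one of the operators, $P$, and a continuous *response* $h=(h_1,\dots,h_p)$. The response is defined on $[-1,1]$ for RW and SYM, and on $[0,\infty)$ for LAP. It stays fixed when the graph changes. Node $i$ is classified by the sign of $Z_i$, where
$$Z=\sum_{k=1}^p h_k(P)X_{\cdot k}.$$
The linearized GNN $\sum_{l=0}^LP^lXw^{(l)}$ of [1] is the case $h(x)=\sum_lw^{(l)}x^l$. We call a filter *scalar* if $p=1$.

We assume that the lowest frequency passes with the correct sign. After rescaling, this means $h_1(1)=1$ for RW and SYM, and $h_1(0)=1$ for LAP. The *squared response* is $f=\sum_kh_k^2$.

Define the collision probability, the prediction homogeneity and the normalized margin of node $i$ by
$$\alpha_i=\sum_{k}\sum_j h_k(P)_{ij}^2,\qquad \beta_i=y_i\,(h_1(P)y)_i,\qquad \rho_i=\frac{\beta_i}{\sqrt{\alpha_i}} .$$
Here $\alpha_i>0$, because $h_1(P)$ fixes a positive vector. The probability of misclassifying $i$ is exactly $\Phi(-\gamma\rho_i)$, where $\Phi$ is the standard normal distribution function. The squared inverse coefficient of variation in [1] equals $\gamma^2\rho_i^2$. For SYM and LAP, $\alpha_i=f(P)_{ii}$.

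Each component of a perfectly homophilic graph has a single label, so we may take $y\equiv1$.

**Definition.** A filter is *safe* if, for $y\equiv1$,
$$\rho_i(G+uv)\ge\rho_i(G)$$
for every graph $G$, non-edge $uv$ and node $i$. It is *endpoint-safe* if this holds whenever $i\in\{u,v\}$.

For RW and LAP, $y\equiv1$ gives $\beta_i=1$. Safety then says that no collision probability ever increases. All proofs are in Appendix A.

## 4 Test-Time Effects of Edge Augmentation

### 4.1 Random Walk Graph Filter

**Theorem 1.** *For an RW filter, the following are equivalent: it is safe; it is endpoint-safe; every $h_k$ is affine.*

Thus, once the model looks past one hop, some node is harmed by gaining a neighbor from its own class. No choice of weights or residual connections prevents this. The proof exploits walks that return to their starting point. These walks count the node's own noise again, and new neighbors can make them more likely.

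For $h=(1,x,\dots,x^L)$, our $\alpha_i$ is the sum $\sum_{l=0}^L\alpha_i^{(l)}$ whose inverse [1] proposes to maximize. The proof shows that adding edges at $i$ can multiply this sum by a factor arbitrarily close to $1+\lfloor L/2\rfloor/9$. The sum always lies in $[1,L+1]$, so the worst-case factor has order exactly $L$.

### 4.2 Symmetric Graph Filter

**Theorem 2.** *Consider a SYM filter whose response is either polynomial, or scalar and Lipschitz. The following are equivalent: it is safe; it is endpoint-safe; $h$ is constant.*

Unlike RW, SYM already fails at one hop. Its rows do not sum to one, so a new edge rescales the signal as well as the noise.

### 4.3 Laplacian Graph Filter

The Laplacian admits safe filters of unlimited range, and they can be described exactly.

**Theorem 3.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous. The following are equivalent.*

1. *$f(\Delta_{G+uv})_{ii}\le f(\Delta_G)_{ii}$ for every graph $G$, non-edge $uv$ and node $i$.*
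2. *There is a finite positive measure $\mu$ on $[0,\infty)$ such that*
$$f(\lambda)=\int\frac{d\mu(t)}{1+t\lambda}.\tag{1}$$

*In particular, a LAP filter is safe if and only if its squared response has the form (1).*

The functions (1) satisfy $f(M')\preceq f(M)$ for all matrices $0\preceq M\preceq M'$. The first condition looks much weaker. It involves only integer matrices with a fixed sign pattern, only perturbations of a fixed size, and only diagonal entries. It also assumes no smoothness, monotonicity or growth bound on $f$.

The proof has three stages. Trees with a localized eigenvector show that $f$ has a limit at infinity. This limit lets us replace large cliques by single nodes, which simulates real edge weights. Weakly coupled weighted graphs then test every Löwner matrix of $f$.

Among the filters $(I+t\Delta)^{-s}$ with $t,s>0$, those with $s\le\frac12$ are safe. Beyond this threshold, the harm is unbounded.

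**Proposition 1.** *Suppose that the squared response $f$ of a LAP filter is positive and nonincreasing. For every $d\ge1$, there is a graph in which adding $d$ edges at a node of degree $d$ multiplies its collision probability by at least*
$$\frac{f(3/2)}{5d\,f(d)}.$$

This factor grows like $d^{2s-1}$ for $(I+t\Delta)^{-s}$. It is linear in $d$ for Tikhonov smoothing ($s=1$) and exponential in $d$ for the heat kernel.

## 5 Degree Bias of Safe Filters

One might hope that a safe long-range filter could make up for a low degree by drawing on a rich neighborhood further away. It can do so only up to a constant factor.

**Theorem 4.** *For a safe LAP filter, every node $i$ of degree $d$ in every graph satisfies*
$$f(d)\le\alpha_i\le\frac{f(0)+d\,f(d+1)}{d+1},$$
*and both bounds are sharp for every $d$. Consequently,*
$$\frac{f(1)}d\le f(d)\le\alpha_i\le\Big(1+\frac{f(0)}{f(1)}\Big)f(d).$$

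For safe RW filters, $\alpha_i$ is a function of $d_i$ and is at least $1/(d_i+1)$. For safe SYM filters, it is constant. Hence every safe filter in Theorems 1–3 has $\rho_i^2\le Cd_i$ on all perfectly homophilic graphs, where $C$ depends only on the filter.

For example, $(I+t\Delta)^{-1/2}$ with $t>0$ satisfies
$$1+\frac{t}{1+t}\,d_i\ \le\ \frac1{\alpha_i}\ \le\ 1+t\,d_i .$$
So on every perfectly homophilic graph, $d_i>(1+t)d_j$ implies that $i$ has a strictly smaller error than $j$. For this filter, the association observed in [1] holds without exception.

We next allow the original graph to contain cross-class edges. Call a filter *strongly safe* if $\rho_i(G+uv)\ge\rho_i(G)$ for every labeled graph, every non-edge with $y_u=y_v$, and every node with $\beta_i(G)>0$. The last condition is the assumption in [1] that the model generalizes in expectation.

**Theorem 5.** *Among scalar RW filters, scalar Lipschitz SYM filters and scalar LAP filters, the strongly safe ones are exactly*
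$$(1-a)I+aP_{\rm rw},\qquad a\ge0 .$$

Finally, the necessity in Theorem 3 depends on allowing large degrees. Under a degree cap, safe filters of every depth exist if each layer takes a sufficiently small step.

**Proposition 2.** *Let $0<t\le(2d_{\max}+1)^{-2L}$. For the filter $(I-t\Delta)^L$, adding an edge increases no collision probability, provided that all degrees remain at most $d_{\max}$.*

## 6 Roadmap for Edge Augmentation

Our results suggest three criteria for augmentation methods.

- **Evaluate a new edge together with the filter.** Even a perfect predictor of same-class pairs cannot certify an edge for SYM or for multi-hop RW.
- **Use a resolvent mixture when the noise must not increase.** The collision probability does not depend on the labels. Hence $(I+t\Delta)^{-1/2}$ gives this guarantee for every edge of every graph.
- **Expect a guarantee to leave degree bias in place.** Under a fixed safe filter, edges added elsewhere can lower a node's collision probability by at most a constant factor. Larger gains require raising the node's own degree.

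## 7 Conclusion

We determined which RW, SYM and LAP filters are never harmed by a homophilic edge. The normalized operators admit nothing beyond one hop. The Laplacian admits exactly the filters whose squared response is operator monotone decreasing, so unweighted graphs already detect operator monotonicity. For every safe filter, a node's degree fixes its collision probability up to a constant factor. Appendix B discusses the scope of these results.

## References

[1] A. Subramonian, J. Kang, Y. Sun. Theoretical and empirical insights into the origins of degree bias in graph neural networks. NeurIPS 2024. arXiv:2404.03139.

[2] J. Liao et al. SAILOR: Structural augmentation based tail node representation learning. CIKM 2023.

[3] H. Xu et al. Grace: Graph self-distillation and completion to mitigate degree-related biases. KDD 2023.

[4] Y. Ma, X. Liu, N. Shah, J. Tang. Is homophily a necessity for graph neural networks? ICLR 2022.

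[5] P. Chebotarev, E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control* 58, 1997.

[6] R. Lyons. Comparing graphs of different sizes. arXiv:1602.06995.

[7] P. Boldi, F. Furia, S. Vigna. Monotonicity in undirected networks. arXiv:2207.06218.

[8] P. Boldi, D. D'Ascenzo, F. Furia, S. Vigna. Semi-monotonicity for spectral centrality measures. arXiv:2609.24683.

[9] R. Eldan, M. Rácz, T. Schramm. Braess's paradox for the spectral gap in random graphs and delocalization of eigenvectors. *Random Structures & Algorithms* 50, 2017.

[10] H. Sun, Z. Zhang. Efficient computation for diagonal of forest matrix via variance-reduced forest sampling. arXiv:2606.26599.

[11] K. Löwner. Über monotone Matrixfunktionen. *Math. Z.* 38, 1934.

[12] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[13] F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246, 1980.

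[14] R. Bhatia, T. Sano. Loewner matrices and operator convexity. *Math. Ann.* 344, 2009.

[15] J. B. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.* 114/115, 1989.

# Appendix

## A Proofs

By adding edges one at a time, safety extends to any set of new edges. Likewise, endpoint-safety at $i$ extends to any set of new edges at $i$.

### A.1 Theorem 1

If $h(x)=a+bx$ with $a,b\in\mathbb R^p$, then $\alpha_i=\|a\|^2+\|b\|^2/d_i$, so the filter is safe. (Since $a_1+b_1=1$, this is at least $1/(d_i+1)$, as used in §5.) It remains to show that an endpoint-safe filter is affine.

For a graph $H$ with root $o$, put
$$m(H,o)=\big(h_k(P_{\rm rw})_{oo}\big)_{k\le p}\in\mathbb R^p.$$
Call $(H,o)$ *good* if $H-o$ is connected and contains a cycle.

**Step 1: $\|m(H,o)\|$ is the same for all good rooted graphs.** If $(H,o)$ is good, then $H-o$ has a connected $N$-fold cover for every $N$. To build one, take $N$ copies and an edge $xx'$ on a cycle. Replace the copies of that edge by edges from $x$ in copy $s$ to $x'$ in copy $s+1 \pmod N$. Mark the lifts of the neighbors of $o$.

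Let $(H,o)$ and $(H',o')$ be good. Form $G_N'$ by joining a new node $i$ to all marked nodes in an $N$-fold cover of $H-o$ and in an $N^2$-fold cover of $H'-o'$. Form $G_N$ by deleting all but one of the edges from $i$ to the second cover. Both graphs are connected, and they differ only in edges at $i$.

In $G_N$, a walk from $i$ first steps into the first cover with probability tending to $1$. Given this event, its return time to $i$ has the law of the return time to $o$ in $H$. By the renewal equation, each $(P_{\rm rw}^l)_{ii}$ converges to the corresponding entry for $(H,o)$. These numbers are the moments of spectral measures on $[-1,1]$, so $h_k(P_{\rm rw})_{ii}\to m(H,o)_k$. In $G'_N$, the second cover is entered with probability tending to $1$, and the limit is $m(H',o')_k$.

In both graphs $d_i\to\infty$, while all other degrees are bounded by a constant $C$. Therefore
$$\sum_{j\ne i}h_k(P_{\rm rw})_{ij}^2=\sum_{j\ne i}\frac{d_j}{d_i}h_k(P_{\rm sym})_{ij}^2\le\frac{C\|h_k\|_\infty^2}{d_i}\to0 .$$
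It follows that
$$\alpha_i(G_N)\to\|m(H,o)\|^2,\qquad\alpha_i(G'_N)\to\|m(H',o')\|^2.\tag{2}$$
Endpoint-safety gives $\|m(H',o')\|\le\|m(H,o)\|$. Exchanging the two graphs gives equality.

**Step 2: $m(H,o)=h(0)$ for every rooted graph.** Replace each node of $H$ by $n\ge3$ independent copies, and each edge by a complete bipartite graph. Rooted at a copy of $o$, the result is good. Its transition matrix is $P_{\rm rw}\otimes\frac1n\mathbf 1\mathbf 1^\top$, so its value of $m$ is
$$h(0)+\tfrac1n\big(m(H,o)-h(0)\big).$$
By Step 1, the squared norm of this vector is the same for all $n\ge3$. It is a quadratic in $1/n$ with leading coefficient $\|m(H,o)-h(0)\|^2$, which must therefore vanish.

**Step 3: $h$ is affine.** Fix $k$, and subtract an affine function from $h_k$ to obtain $g$ with $g(0)=g(1)=0$. Since $P_{\rm rw}$ has zero diagonal, Step 2 shows that $g(P_{\rm rw})$ has zero diagonal on every graph.

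For the complete tripartite graph with parts of sizes $r,r,s$, the nonzero eigenvalues are $1$, $-\frac r{r+s}$ and $-\frac s{r+s}$. On the third part, the second eigenvector vanishes and the third does not. The diagonal entry at a node of that part thus gives $g(-\frac s{r+s})=0$. By continuity, $g=0$ on $[-1,0]$.

Next, blow up a four-node path to parts of sizes $r,s,s,r$. The nonzero eigenvalues are $\pm1$ and $\pm\frac r{r+s}$. Taking the trace gives $g(\frac r{r+s})=0$. Hence $g\equiv0$. ∎

For the factor stated in §4.1, take $h=(1,x,\dots,x^L)$. Then $\|m(K_{n,n},o)\|^2=1+\lfloor L/2\rfloor/n^2$. Apply (2), which does not use safety, with $H=K_{n,n}$ for large $n$ and $H'=K_{3,3}$.

### A.2 Theorem 2

Constant responses are clearly safe. Assume that the filter is endpoint-safe, and write $S=P_{\rm sym}$.

Let $\Omega$ be a fixed, possibly disconnected graph containing $i$, with an integer $q_j\ge1$ for each of its nodes. Form $G_n$ by joining each $j\in\Omega$ to $q_j$ nodes of a clique $K_n$, using no clique node twice. The principal submatrix $T$ of $S$ on $\Omega$ does not depend on $n$.

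**Lemma 1.** *Let $r=\mathbf 1-n^{-1/2}D^{1/2}\mathbf 1$. Then*
$$\beta_i=\sqrt{d_i/n}+\langle h_1(S)e_i,r\rangle .\tag{3}$$
*As $n\to\infty$, we have $\|r-\mathbf 1_\Omega\|\to0$, $\alpha_i\to f(T)_{ii}$ and $\beta_i\to(h_1(T)\mathbf 1)_i$.*

*Proof.* Identity (3) holds because $h_1(S)$ fixes $D^{1/2}\mathbf 1$. Clique nodes have degree $n-1$ or $n$, so their entries in $r$ are $O(1/n)$. The entries on $\Omega$ tend to $1$. Hence $\|r-\mathbf 1_\Omega\|\to0$.

The block of $S$ between $\Omega$ and the clique has a bounded number of nonzero entries, each $O(n^{-1/2})$. So $\|g(S)e_i-(g(T)e_i\oplus0)\|\to0$ for every polynomial $g$. Uniform approximation extends this to every continuous $g$. The two remaining limits follow. ∎

**Case 1: $f(0)>0$.** Put $\rho_0=h_1(0)/\sqrt{f(0)}$. We claim that, whenever $f(T)_{ii}>0$,
$$\frac{(h_1(T)\mathbf 1)_i}{\sqrt{f(T)_{ii}}}=\rho_0.\tag{4}$$
The left side is $\lim_n\rho_i(G_n)$.

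Deleting the edges of $\Omega$ at $i$ keeps $G_n$ connected and makes $Te_i=0$. The limit is then $\rho_0$, so the left side of (4) is at least $\rho_0$.

Conversely, increasing $q_i$ adds edges at $i$. As $q_i\to\infty$, row and column $i$ of $T$ tend to zero while the other entries stay fixed, so the limit tends to $\rho_0$. Hence the left side of (4) is at most $\rho_0$.

Now take $\Omega=K_{m,m}$ with $m\ge2$ and all $q_j=q$. Put $x=m/(m+q)$. Then $T\mathbf 1=x\mathbf 1$, and (4) reads
$$h_1(x)=\rho_0\sqrt{f(0)+\frac{f(x)+f(-x)-2f(0)}{2m}} .$$
Fix a rational $x\in(0,1)$ and let $m,q\to\infty$ in proportion. This gives $h_1(x)=h_1(0)$, so $h_1=1$ on $[0,1]$ by continuity. The same equation now gives
$$f(x)+f(-x)=2f(0)\qquad(0\le x\le1).$$

If $h$ is a polynomial of degree $L\ge1$, the left side has degree $2L$, which is impossible. If $p=1$, then $h_1(-x)^2=1$ on $[0,1]$, and continuity gives $h_1\equiv1$.

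**Case 2: $f(0)=0$.** We derive a contradiction. Since $h$ is Lipschitz and $h(0)=0$, we have $f(x)\le C^2x^2$ for some $C>0$. Since $f(1)\ge1$, we can choose $m\ge2$ with $f>0$ on $[\frac{m-1}{m+1},1]$.

Let $\Omega$ consist of an isolated node $i$ and a clique $K_m$. Set $q_i=q$, and set $q_j=1$ on $K_m$. Then $\alpha_i\le C^2(S^2)_{ii}=C^2/n$. By (3) and the Cauchy–Schwarz inequality,
$$\rho_i(G_n)\ge\frac{\sqrt q}{C}-\sqrt{m+1}-o(1).$$

Add one edge from $i$ to $K_m$. The new $T$ is nonnegative and irreducible. Testing it on $\mathbf 1_{K_m}$ shows that its Perron eigenvalue is at least $\frac{m-1}{m+1}$. The Perron vector is positive, so $f(T)_{ii}>0$. By Lemma 1 and Cauchy–Schwarz, the new value of $\rho_i$ has limit at most $\sqrt{m+1}$. For $q>4C^2(m+1)$ and large $n$, the edge has decreased $\rho_i$. ∎

### A.3 Theorem 3

Adding the edge $uv$ adds $bb^\top$ to $\Delta$, where $b=e_u-e_v$. Inversion reverses the order of positive definite matrices, so condition 2 implies condition 1.

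For the converse, we use three standard facts. Write $\psi[x,x']$ for the divided difference of $\psi$, with $\psi[x,x]=\psi'(x)$.

- **(F1)** [12, §V.3] Let $\psi\in C^1(0,\infty)$, and let $T\succ0$ have eigenvalues $\theta_j$ and orthonormal eigenvectors $\phi_j$. Then
$$\frac d{ds}\Big|_{s=0}\psi(T+sbb^\top)_{aa}=\sum_{j,k}\psi[\theta_j,\theta_k]z_jz_k,\qquad z_j=\phi_j(a)\langle\phi_j,b\rangle .$$
- **(F2)** [11; 12, §V.3] A function $\psi\in C^1(0,\infty)$ is operator monotone if and only if all matrices $(\psi[\lambda_j,\lambda_k])_{j,k}$ at distinct positive points are positive semidefinite.
- **(F3)** [11, 13] Every nonnegative operator monotone function on $(0,\infty)$ equals $\int_{[0,\infty]}\frac{(1+t)\lambda}{\lambda+t}\,d\omega(t)$ for a finite positive measure $\omega$. The integrand is read as $\lambda$ at $t=\infty$.

**Lemma 2.** *Under condition 1, $f$ has a finite limit at infinity.*

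*Proof.* For real $\lambda\ge10$, set $x_0=\lambda$ and define recursively
$$n_k=\lceil x_k\rceil+2,\qquad r_k=1-\frac{x_k}{n_k},\qquad x_{k+1}=\lambda-1+\frac1{r_k}.$$
Then $2/n_k\le r_k<3/n_k$ and $1<1/r_k\le(x_k+3)/2$. By induction, $\lambda\le x_k\le2\lambda+1$, and so
$$\lambda+2\le n_k\le2\lambda+4 .$$

Let $\mathcal T_\lambda$ be the infinite rooted tree whose nodes at depth $k$ have $n_k$ children. Let $\phi$ equal $r_0\cdots r_{k-1}$ at depth $k$, and $1$ at the root. At the root, $\Delta\phi/\phi=n_0(1-r_0)=\lambda$. At depth $k\ge1$,
$$\Delta\phi/\phi=n_k(1-r_k)+1-1/r_{k-1}=\lambda .$$
Since $n_kr_k^2\le9/\lambda$, we also have $\|\phi\|^2\le(1-9/\lambda)^{-1}$. So the spectral measure $\sigma_\lambda$ of the root has an atom of mass at least $1-9/\lambda$ at $\lambda$. This measure has compact support. Put $F(\lambda)=\int f\,d\sigma_\lambda<\infty$.

Suppose that $\lambda'\ge2\lambda+2$. Then $\mathcal T_\lambda$ is a rooted subtree of $\mathcal T_{\lambda'}$. Form $G'_R$ by truncating $\mathcal T_{\lambda'}$ at depth $R$ and adding a path through all nodes of depth $R$. Form $G_R$ by deleting the tree edges from a node of $\mathcal T_\lambda$ to a child outside $\mathcal T_\lambda$. Every node keeps a descending path to depth $R$, so $G_R$ is connected.

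The degrees of these graphs are bounded uniformly in $R$. Each moment of the root's spectral measure in $G_R$ and in $G'_R$ eventually equals that of $\sigma_\lambda$ and $\sigma_{\lambda'}$, respectively. Condition 1 and polynomial approximation give $F(\lambda')\le F(\lambda)$. Since $f\ge0$,
$$(1-9/\lambda')f(\lambda')\le F(\lambda')\le F(\lambda).$$
Taking $\lambda=10$ shows that $f$ is bounded. Then, for every $\lambda\ge10$,
$$\limsup_{\lambda'\to\infty}f(\lambda')\le F(\lambda)\le f(\lambda)+9\|f\|_\infty/\lambda .$$
Taking the lower limit as $\lambda\to\infty$ finishes the proof. ∎

**Lemma 3.** *Let the nodes of $G_N$ be partitioned into a fixed number of parts $C_j$. Suppose that each part is either a single node for all $N$ or a clique whose size tends to infinity. Suppose that the edges between parts form a graph of uniformly bounded degree, with Laplacian $B_N$. Let $U$ have columns $\mathbf 1_{C_j}/\sqrt{|C_j|}$, and assume that $U^\top B_NU\to M$. Then, for every continuous $g$ on $[0,\infty)$ that vanishes at infinity,*
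$$\|g(\Delta_{G_N})-Ug(M)U^\top\|\to0.$$

*Proof.* The Laplacian of the edges within parts vanishes on the range of $U$. On the orthogonal complement, its least eigenvalue tends to infinity. With respect to these two subspaces,
$$I+\Delta_{G_N}=\begin{pmatrix}I+U^\top B_NU&V_N^\top\\V_N&W_N\end{pmatrix},\qquad\|V_N\|=O(1),\quad\|W_N^{-1}\|\to0 .$$
Block inversion gives the claim for $g(\lambda)=1/(1+\lambda)$. Since $U^\top U=I$, it follows for all polynomials in $1/(1+\lambda)$ without constant term. These are uniformly dense among the functions $g$ in the statement. ∎

Call a real symmetric matrix *grounded* if its off-diagonal entries are nonpositive and its row sums are positive. Such a matrix is positive definite.

**Lemma 4.** *Assume condition 1. Let $T$ be grounded, $b=e_u-e_v$ and $s>0$. Then $f(T+sbb^\top)_{aa}\le f(T)_{aa}$ for every index $a$.*

*Proof.* Index $T$ by $1,\dots,m$. Put $w_{jk}=-T_{jk}$ for $j\ne k$, and let $w_{0j}$ be the $j$-th row sum. For large even $N$, take a clique $C_0$ of size $N^2$ and cliques $C_1,\dots,C_m$ of size $N$. Designate $N/2$ nodes in each clique as *ports*.

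For each pair $0\le j<k\le m$, list the possible edges between the ports of $C_j$ and $C_k$, one perfect matching after another. Include the first $\lfloor w_{jk}N\rfloor$ of them. The resulting graph $G_N$ is connected and satisfies the hypotheses of Lemma 3 with $M=0\oplus T$.

Replacing $T$ by $T+sbb^\top$ increases $w_{uv}$ and changes no other weight. The same construction therefore gives a graph $G'_N\supseteq G_N$ on the same nodes.

Let $J$ be the set of non-ports in $C_a$. Choose $i\in J$ and put $x=\frac2N\mathbf 1_J$. The vector $e_i-x$ is supported on $J$ and sums to zero. In both graphs, it is therefore a Laplacian eigenvector with eigenvalue $N$, and it is orthogonal to $x$. Moreover, $\|x\|^2=2/N$ and $U^\top x=e_a/\sqrt N$.

By Lemma 2, we may apply Lemma 3 to $g=f-f(\infty)$. This gives
$$g(\Delta_{G_N})_{ii}=\Big(1-\frac2N\Big)g(N)+\frac{g(T)_{aa}+o(1)}N .$$
The same formula holds for $G'_N$, with $T+sbb^\top$ in place of $T$. The first terms cancel exactly, so
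$$N\big(f(\Delta_{G'_N})_{ii}-f(\Delta_{G_N})_{ii}\big)\to f(T+sbb^\top)_{aa}-f(T)_{aa}.$$
The left side is nonpositive by condition 1. ∎

**Proof that condition 1 implies condition 2.** Let $\varphi$ be a smooth, compactly supported probability density on $\mathbb R$, and put
$$\psi(\lambda)=\int f(e^\tau\lambda)\varphi(\tau)\,d\tau=\int f(e^\tau)\varphi(\tau-\log\lambda)\,d\tau .$$
Since $f$ is bounded, $\psi$ is smooth and bounded on $(0,\infty)$, and $\psi'(\lambda)=O(1/\lambda)$. Positive multiples of grounded matrices are grounded, so the conclusion of Lemma 4 holds for $\psi$. By (F1),
$$\sum_{j,k}\psi[\theta_j,\theta_k]z_jz_k\le0\tag{5}$$
for every grounded $T$. When the spectrum is simple, $z_j$ is the residue of $e_a^\top(\zeta-T)^{-1}b$ at $\zeta=\theta_j$.

For $a\notin\{u,v\}$, the $z_j$ sum to zero. So (5) tests only conditional definiteness, a property associated with operator convexity [14]. We remove this constraint by sending the compensating mass to infinity.

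Fix distinct $\lambda_1,\dots,\lambda_n>0$ and $c\in\mathbb R^n$, with positive and negative parts $c^\pm$. For $\Lambda>2\max_k\lambda_k$, let
$$T=\operatorname{diag}(\lambda_1,\dots,\lambda_n,\Lambda,2\Lambda,3\Lambda)-\varepsilon E .$$
Call the last three indices $u,v,a$, in that order. The matrix $E$ is symmetric, and up to symmetry its only nonzero entries are
$$E_{ku}=c_k^+,\qquad E_{kv}=2c_k^-,\qquad E_{ka}=1\qquad(1\le k\le n).$$
For small $\varepsilon>0$, $T$ is grounded and has simple spectrum.

In the Neumann expansion of $e_a^\top(\zeta-T)^{-1}b$ in powers of $\varepsilon$, the terms of order zero and one vanish. The second-order term gives, as $\varepsilon\to0$,
$$\frac{3\Lambda^2}{\varepsilon^2}\,e_a^\top(\zeta-T)^{-1}b\ \longrightarrow\ Q(\zeta):=\sum_{k=1}^n\frac{3\Lambda^2}{(\zeta-3\Lambda)(\zeta-\lambda_k)}\Big(\frac{c_k^+}{\zeta-\Lambda}-\frac{2c_k^-}{\zeta-2\Lambda}\Big).$$
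The convergence is uniform on small circles around the $n+3$ diagonal entries of $T$, so the rescaled residues converge. Inequality (5) is homogeneous in $z$. It therefore holds when the $\theta_j$ are these diagonal entries and the $z_j$ are the residues of $Q$ there.

Now let $\Lambda\to\infty$. The residue at $\lambda_k$ tends to $c_k^+-c_k^-=c_k$. The residues at $\Lambda$, $2\Lambda$ and $3\Lambda$ stay bounded. Every divided difference involving one of these three points is $O(1/\Lambda)$, by the bounds on $\psi$ and $\psi'$. Hence
$$\sum_{j,k=1}^n\psi[\lambda_j,\lambda_k]c_jc_k\le0 .$$

By (F2), $-\psi$ is operator monotone. As the support of $\varphi$ shrinks to $0$, $\psi$ converges pointwise to $f$, so $-f$ is operator monotone. Thus $\lambda\mapsto f(1/\lambda)$ is nonnegative and operator monotone, and (F3) gives
$$f(\lambda)=\frac{\omega(\{\infty\})}{\lambda}+\int_{[0,\infty)}\frac{1+t}{1+t\lambda}\,d\omega(t).$$
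Let $\lambda\downarrow0$. By continuity of $f$ and monotone convergence, $\omega(\{\infty\})=0$ and the measure $d\mu=(1+t)\,d\omega$ has mass $f(0)$. This proves (1). ∎

### A.4 Proposition 1

Join a node $i$ to $d$ nodes of a clique $K_N$, and attach $d$ further leaves to the clique. Apply Lemma 3 to $f-f(\infty)$, with the clique as one part and all other nodes as singletons. This gives $\alpha_i\to f(d)$ as $N\to\infty$.

Now join $i$ to the $d$ leaves. Apply Lemma 3 again, and restrict the limit matrix to the invariant span of $e_i$ and the indicator of the former leaves. This gives $\alpha_i\to f(T)_{11}$, where
$$T=\begin{pmatrix}2d&-\sqrt d\\-\sqrt d&2\end{pmatrix}.$$
The eigenvalues of $T$ are $d+1\pm r$, with $r=\sqrt{d^2-d+1}\in[d-\frac12,d]$. The smaller one is at most $3/2$. Its spectral weight at the first coordinate is $\frac{r-d+1}{2r}\ge\frac1{4d}$. Hence $f(T)_{11}\ge f(3/2)/(4d)$, and the claim follows for large $N$. ∎

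### A.5 Theorem 4

By (1), $f$ is convex. The spectral measure of $\Delta$ at $i$ has mean $\Delta_{ii}=d$, so Jensen's inequality gives $\alpha_i\ge f(d)$. The first graphs in §A.4 approach this bound.

Let $\Delta_*$ be the Laplacian of the $d$ edges at $i$ alone. Then $\Delta_*\preceq\Delta$, so $\alpha_i\le f(\Delta_*)_{ii}$ by (1). The spectral measure of $\Delta_*$ at $i$ is $\frac1{d+1}\delta_0+\frac d{d+1}\delta_{d+1}$. This gives the upper bound, with equality for a star.

Finally, (1) shows that $f$ is nonincreasing and that $\lambda f(\lambda)$ is nondecreasing. Thus $f(d)\ge f(1)/d$, and
$$\alpha_i\le f(d)+\frac{f(0)}d\le\Big(1+\frac{f(0)}{f(1)}\Big)f(d).\qquad∎$$

### A.6 Theorem 5

**RW.** When $y\equiv1$, we have $\beta_i=1$, so a strongly safe filter is safe. By Theorem 1, $h(x)=1-a+ax$ for some $a$. If $i$ has $d_i^-$ neighbors in the other class, then
$$\rho_i=\frac{1-2a\,d_i^-/d_i}{\sqrt{(1-a)^2+a^2/d_i}} .$$
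For $a\ge0$, a same-class edge cannot decrease the numerator or increase the denominator. The filter is therefore strongly safe.

For $a<0$, take $d_i^-=1$ and regard $\log\rho_i$ as a function of $1/d_i$. Its derivative at $0$ is
$$2|a|-\frac{a^2}{2(1+|a|)^2}>0.$$
So for large $d_i$, a new same-class neighbor lowers $\rho_i$.

**SYM.** Take $y\equiv1$. Strong safety gives the comparisons of §A.2 whenever the smaller graph has $\rho_i>0$. This suffices for Case 2, so $h(0)\ne0$. It also suffices for Case 1 when $h(0)>0$. Indeed, each comparison there then starts from a limit of at least $\rho_0=1$, and we conclude that $h\equiv1$.

It remains to exclude $h(0)<0$. Take $\Omega=K_{m,m}$ with $m\ge2$ and with $x=m/(m+q)$ close enough to $1$ that $h(x)>0$. Then $\lim_n\rho_i(G_n)>0$. Increasing $q_i$ drives this limit to $\rho_0=-1$, which contradicts strong safety.

**LAP.** As for RW, a strongly safe filter is safe, so $f=h^2$ has the form (1). Then $f>0$, and $h=\sqrt f$ by continuity. The square root is operator monotone, so $-h$ is operator monotone as well. As at the end of §A.3,
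$$h(\lambda)=\int\frac{d\nu(t)}{1+t\lambda}$$
for a probability measure $\nu$. Suppose that $h\not\equiv1$, so that $h(1)<1$.

Take adjacent nodes $u$ and $v$, each with $k$ leaves, and attach one further leaf $i$ to $u$. Give the $k$ leaves of $v$ the label $-1$, and give all other nodes the label $+1$. We compare the graphs before and after adding the same-class edge $iv$.

Fix $t>0$ and let $x=(I+t\Delta)^{-1}\xi$, where $\xi$ is $y$ or $e_i$. The resolvent is a stochastic matrix, so $\|x\|_\infty\le1$. Let $w\in\{u,v\}$, and let $c_w$ be the value of $\xi$ on its $k$ leaves. The equation at such a leaf $\ell$ gives $x_w-x_\ell=(x_w-c_w)/(1+t)$. The equation at $w$ then gives
$$\frac{tk}{1+t}(x_w-c_w)=O(1),$$
so $x_w\to c_w$ as $k\to\infty$.

The equation at $i$ is $(1+td_i)x_i=1+t\sum_{w\sim i}x_w$. Before the edge is added, $x_i\to1$ for $\xi=y$, and $x_i\to1/(1+t)$ for $\xi=e_i$. After it is added, $x_i\to1/(1+2t)$ in both cases. These limits also hold at $t=0$.

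Integrate against $\nu$ to obtain $\beta_i$, and against $\mu$ to obtain $\alpha_i$. By dominated convergence, $\rho_i\to1/h(1)>1$ before the edge is added, and $\rho_i\to h(2)/\sqrt{f(2)}=1$ afterwards. This contradicts strong safety, so $h\equiv1$. ∎

### A.7 Proposition 2

Let $\Delta'=\Delta+bb^\top$ and $\delta_n=(\Delta'^n)_{ii}-(\Delta^n)_{ii}$. Both spectra lie in $[0,2d_{\max}]$, so $|\delta_n|\le(2d_{\max})^n$. The change in $\alpha_i$ is
$$\sum_{n=0}^{2L}\binom{2L}n(-t)^n\delta_n .$$

The numbers $z_r=b^\top\Delta^re_i$ are integers. If $z_r=0$ for all $r<L$, then $\Delta'^ke_i=\Delta^ke_i$ for $k\le L$, and the change is zero.

Otherwise, let $r<L$ be least with $z_r\ne0$. Then $\Delta'^ke_i=\Delta^ke_i$ for $k\le r$. It follows that $\delta_n=0$ for $n\le2r$ and that $\delta_{2r+1}=z_r^2\ge1$. The change is therefore at most
$$-t^{2r+1}+t^{2r+2}(1+2d_{\max})^{2L}\le0.\qquad∎$$

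## B Limitations and Future Directions

**Model.** As in [1], we analyze linearized GNNs. The weights are fixed independently of the test features and are not retrained after augmentation. We do not cover nonlinear activations, attention or normalizations with self-loops. The Gaussian assumption is used only to convert $\rho_i$ into an exact error probability.

**Worst-case graphs.** Safety quantifies over all graphs. Our results do not say how often harmful edges occur in real networks, and we report no experiments.

**Open questions.** For RW and SYM, endpoint-safety and safety coincide. We have not determined the endpoint-safe LAP filters. Proposition 2 shows that a degree cap enlarges the safe class, but we do not classify that class or claim that the step size there is optimal.
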